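# Limits of the Past–Present–Future Framework for Automated Converse Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's automated theorem prover derives a converse by replacing each sequence with its past, present and future, constrained by Markov relations and the Csiszár sum identity. We determine how much this reduction can lose. For broadcast channels with $K$ messages, where a message may have several receivers, the supremum of the ratio between the resulting sum-rate bound and the sum capacity is exactly $K$. For broadcast channels with private messages and sufficiently many receivers, the symmetric capacity can be below 4 bits while the bound is arbitrarily large. Four receivers suffice for a strict gap. These results hold even if the prover may use every true statement about the single-letter variables, including all non-Shannon-type and existential information inequalities, together with any finite family of discrete memoryless auxiliary receivers.

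## I. Introduction

Many converse proofs in network information theory follow a pattern due to Gallager [2]. Fano's inequality bounds the rates by $n$-letter quantities. The chain rule and the Csiszár sum identity [3] turn these into averages over time. Auxiliary random variables are then assembled from the messages and from past and future symbols.

Li [1] made this pattern into a two-step procedure, implemented in the program PSITIP. The first step replaces every sequence by its past, present and future, and records constraints on them. The second step deduces the desired bound from these constraints, which amounts to proving an existential information inequality (EII). The algorithms for the second step are incomplete. They can be strengthened by supplying true EIIs, such as the copy lemma, as premises.

In this paper, we ask what the procedure could achieve if its second step were perfect. We also strengthen the first step by allowing any finite family of auxiliary receivers in the sense of Gohari and Nair [4]. We define an outer bound $\mathcal G$ that is at least as tight as everything obtainable in this way, and prove the following.

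1. For every $K\ge2$ and $\epsilon>0$, there is a deterministic broadcast channel with $K$ messages, each wanted by several receivers and each having capacity $L$ when sent alone, such that the sum capacity is at most $(1+\epsilon)L$, while $\mathcal G$ allows rate $(1-\epsilon)L$ for all messages at once. The factor $K$ is the largest possible (Theorem 12).
2. For every $h\ge2$, there is a private-message broadcast channel with at most $2^{h^2}$ receivers whose symmetric capacity is below $4$ bits, while $\mathcal G$ allows the symmetric rate $(h-1)/2$ (Theorem 13).
3. There is a strict gap with four receivers. This holds with private messages, and also for a two-message channel with nine inputs and ternary outputs (Theorem 14).

The starting point is that the procedure uses the uniformity of the time-sharing variable only through telescoping identities. We show that a nonuniform time-sharing variable can satisfy all these identities while imitating a reliable code that does not exist. The imitation consists of actual random variables, so no true EII excludes it. The nonexistence of the code follows from Kakeya-type estimates over finite fields.

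Section II defines $\mathcal G$. Section III states a sufficient condition for membership in $\mathcal G$, and Section IV proves it. Section V gives the inequalities that we use to bound the true capacity. Section VI constructs the channels.

### A. Related Works

The closest earlier result is due to Geng, Gohari, Nair and Yu [6]. They showed that the UV outer bound [5] is loose for a product of two semideterministic broadcast channels. Their converse for that channel still uses past and future symbols, namely those of the component outputs. Auxiliary receivers [4], [7] develop this remedy into a general method. We know of no published gap that survives both arbitrary auxiliary receivers and arbitrary reasoning about the single-letter variables. Our examples have more than two receivers, and we make no claim about the two-receiver channel.

The undecidability of conditional [8] and unconditional [9] information inequalities limits the second step of the procedure. Our results limit the first step. Salek and Smith [10] characterize the two-receiver capacity region by a stationarity condition, which equates two distributions. The procedure studied here equates only entropies.

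A broadcast channel in which a message has several receivers is a compound channel. For Gaussian compound broadcast channels with finitely many generic states, interference alignment attains the standard degrees-of-freedom bounds [11], [12]. Our first example is a finite-field analogue with so many states that time sharing is nearly optimal.

The capacity bounds rest on Dvir's polynomial method [13], in the form given by Dvir, Kopparty, Saraf and Sudan [14], and on a theorem of Katz and Tao [15]. The translation of such estimates into entropy inequalities is known; see Green and Ruzsa [16]. The construction in Section IV uses Topkis's monotonicity argument [17], wiretap codes [3], and additive secret sharing as in [18].

### Notations

Logarithms are to base 2, all alphabets are finite, and $[n]=\{1,\dots,n\}$. We write $Y_A=(Y_j)_{j\in A}$ and $M_D=(M_k)_{k\in D}$. A *polymatroid* is a nondecreasing submodular set function that vanishes on $\emptyset$. It is *entropic* if it is the joint entropy function of a family of random variables. Along a sequence of codes with vanishing error probability, $\lesssim$ denotes inequality up to an additive $o(n)$.

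## II. The Past–Present–Future Bound

A discrete memoryless broadcast channel $W$ has an input $X$, a finite set $\mathcal J$ of receivers with outputs $Y_j$, and $K$ independent messages. Receiver $j$ must decode $M_{k(j)}$, and every message has at least one receiver. The messages are *private* if each has exactly one. We write $\mathcal C(W)$ for the capacity region.

An *extension* of $W$ is a channel $p(y_{\mathcal J^+}|x)$, where $\mathcal J^+\supseteq\mathcal J\cup\{\star\}$ is finite, the marginal on $\mathcal J$ is $W$, and $Y_\star=X$. The remaining indices are the auxiliary receivers.

A *weighted code* consists of independent uniform messages $M_1,\dots,M_K$, a deterministic encoder producing $X^n$, and an independent variable $Q\in[n]$ with an arbitrary distribution. No decodability is required. For $A\subseteq\mathcal J^+$, the past, present and future are
$$P_A=(Q,Y_A^{Q-1}),\qquad Y_A=Y_{A,Q},\qquad F_A=(Q,Y_{A,Q+1}^n).$$
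The *increment vector* of the weighted code has entries
$$\Delta(A,B,D)=H(Y_A|P_A,F_B,M_D)-H(Y_B|P_A,F_B,M_D)$$
for $A,B\subseteq\mathcal J^+$ and $D\subseteq[K]$. If $Q$ is uniform, then telescoping $H(Y_A^i,Y_{B,i+1}^n,M_D)$ over $i$ gives
$$\Delta(A,B,D)=r(A,D)-r(B,D)\quad\text{for all }A,B,D,\tag{1}$$
where $r(A,D)=H(Y_A^n,M_D)/n$.

**Definition 1.** A rate vector $R\in\mathbb R_{\ge0}^K$ belongs to $\mathcal G(W)$ if, for every extension and every $\epsilon>0$, there are a weighted code and a function $r$ with the following properties.

- **(G1)** The identities (1) hold.
- **(G2)** The function $r$ is a polymatroid on the disjoint union of $\mathcal J^+$ and $[K]$, and $r(\emptyset,D)=\sum_{k\in D}r(\emptyset,\{k\})$. After the auxiliary receivers are deleted, $r$ is a positive multiple of an entropic function.
- **(G3)** For all $k$ and all $j\in\mathcal J$,
$$|r(\emptyset,\{k\})-R_k|\le\epsilon,\qquad r(\{j\},\{k(j)\})-r(\{j\},\emptyset)\le\epsilon.$$

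**Proposition 2 (Basic properties).** *The variables in Definition 1 satisfy the Csiszár sum identities*
$$I(Y_A;F_B|P_A,Y_C^n,M_D)=I(Y_B;P_A|F_B,Y_C^n,M_D)\tag{2}$$
*for all $A,B,C\subseteq\mathcal J^+$ and $D\subseteq[K]$. For $k=k(j)\notin D$, they also satisfy*
$$R_k-2\epsilon\le I(M_k;Y_j|P_j)\le I(M_k;Y_j|P_j,M_D).\tag{3}$$
*Moreover, $\mathcal C(W)\subseteq\mathcal G(W)\subseteq K\cdot\mathcal C(W)$.*

*Proof.* The difference between the two sides of (2) is
$$\Delta(A\cup C,C,D)+\Delta(C,B\cup C,D)-\Delta(A\cup C,B\cup C,D),$$
which vanishes by (1). Taking $B=\emptyset$ in (1) gives
$$I(M_k;Y_j|P_j,M_D)=r(\emptyset,\{k\})-\big(r(\{j\},D\cup\{k\})-r(\{j\},D)\big).$$
Hence (3) follows from (G3) and submodularity.

The first inclusion follows from Fano's inequality with $Q$ uniform. For the second, (3) implies $R_k\le\max_{p(x)}\min_{j:k(j)=k}I(X;Y_j)$. This rate is achievable when message $k$ is sent alone, so time sharing achieves $R/K$. ∎

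The constraints generated in [1, Remark 4 and Sec. XI-A] are of three kinds: Csiszár sum identities, rate and message-independence inequalities of the form (3), and structural relations. The structural relations are the independence of the messages, the encoder's functional dependence, and the Markov chains of the network. They hold for every distribution of $Q$.

Thus every point of $\mathcal G(W)$ is a limit of rate vectors for which actual random variables satisfy all these constraints exactly. Consequently, **every closed outer bound deduced from these constraints by a sound method contains $\mathcal G(W)$**, whichever auxiliary receivers are used.

**Remark 3.** Condition (G2) grants the prover further steps. It may apply every valid linear information inequality, conditional or not, to the $n$-letter variables $M_k$, $X^n$ and $Y_j^n$, $j\in\mathcal J$. It may also apply Shannon-type inequalities to these together with the auxiliary output sequences. Definition 1 does not include non-Shannon-type inequalities among $n$-letter auxiliary outputs, or new sequences obtained by resampling a whole codeword.

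## III. Linear Channels and Compatible Polymatroids

Let $V$ be a finite-dimensional vector space over $\mathbb F_q$, with dual $V^*$. For a subspace $S\subseteq V^*$, write $S(x)=(\lambda(x))_{\lambda\in S}$.

A channel with input alphabet $V$ is *linear* if each $Y_j$ is a function of a linear *view* $u_j(X)$ and of a noise variable. The noise variables must be mutually independent and independent of $X$, and the views must jointly determine $X$. Let $U_j\subseteq V^*$ be the span of the coordinates of $u_j$, and put $U_A=\sum_{j\in A}U_j$. Then $U_{\mathcal J}=V^*$.

The channel has *gain* $c$ if, for $X$ uniform on $V$ and every subspace $S$,
$$I(X;Y_j|S(X))\ge c\quad\text{whenever }U_j\not\subseteq S.\tag{4}$$
We use two kinds of receivers.

- A *deterministic receiver* has $Y_j=u_j(X)$. It satisfies (4) with $c=\log q$.
- A *fading receiver* has $Y_j=(G_j,Z_j)$, where $G_j$ is a uniform vector and $Z_j=G_j\cdot u_j(X)$. It satisfies (4) with $c=(1-1/q)\log q$, because a uniform element of $U_j$ lies outside $S$ with probability at least $1-1/q$.

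A *flat* of a polymatroid $g$ is a set $N$ such that $g(N\cup\{j\})>g(N)$ for all $j\notin N$. Flats are closed under intersection, and every set lies in a flat with the same value of $g$.

**Definition 4.** A polymatroid $g$ on $\mathcal J$ is *compatible* with the channel if, for all flats $N,N'$,

- **(C1)** $U_j\not\subseteq U_N$ for $j\notin N$;
- **(C2)** $U_N\cap U_{N'}=U_{N\cap N'}$.

**Theorem 5.** *Let $W$ be a linear channel with gain $c$. Let $g_1,\dots,g_K$ be compatible polymatroids such that all $g_k/\alpha$ are entropic for a common $\alpha>0$. Put $R_k=g_k(\mathcal J)$. If every receiver $j$ satisfies*
$$g_{k(j)}(\{j\})=R_{k(j)}\qquad\text{and}\qquad\sum_{k=1}^Kg_k(\{j\})\le c,\tag{5}$$
*then $R\in\mathcal G(W)$.*

One may think of $g_k(A)$ as the amount of message $k$ that appears to reach the receivers in $A$. Condition (5) says that each receiver gets its whole message and has room for the interference. Compatibility is much weaker than the existence of a code with this behavior.

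## IV. Construction of the Weighted Code

This section proves Theorem 5. Fix an extension of $W$. Here $X$ is uniform on $V$, and $Y_A$ denotes the corresponding outputs.

### A. The Rate Function

For a subspace $S\subseteq V^*$, define
$$\rho_k(S)=\min\{g_k(N):N\text{ is a flat of }g_k,\ S\subseteq U_N\}.$$
This function is nondecreasing. By (C1), $\rho_k(U_A)=g_k(A)$; in particular, $\rho_k(0)=0$ and $\rho_k(V^*)=R_k$. If $N,N'$ attain the minima for $S,S'$, then (C2) gives
$$\rho_k(S\cap S')+\rho_k(S+S')\le g_k(N\cap N')+g_k(N\cup N')\le\rho_k(S)+\rho_k(S').$$
So $\rho_k$ is submodular on the lattice of subspaces. Put $\bar\rho_D=\sum_{k\notin D}\rho_k$ and
$$\Phi(A,D,S)=H(Y_A|S(X))+\sum_{k\in D}R_k+\bar\rho_D(S),\qquad r(A,D)=\min_S\Phi(A,D,S).\tag{6}$$

**Proposition 6 (Rate function).** *The function $r$ in (6) satisfies (G2), and satisfies (G3) with $\epsilon=0$.*

*Proof.* We have $H(Y_A|S(X))=H(Y_A,S(X))-\dim S\cdot\log q$. The first term is submodular in $(A,S)$, and the dimension is modular. The contribution of message $k$ to $\Phi$ is $R_k$ if $k\in D$ and $\rho_k(S)$ otherwise. This is submodular in $(D,S)$, since $\rho_k$ is submodular and nondecreasing.

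Thus $\Phi$ is submodular in $(A,D,S)$, and minimizing over $S$ preserves submodularity. Also, $\Phi$ is nondecreasing in $A$ and $D$, and $r(\emptyset,D)=\sum_{k\in D}R_k$. Hence $r$ is a polymatroid that is additive on the messages.

We now compute $r$ on the original variables. Let $A=\{j_1,\dots,j_t\}\subseteq\mathcal J$, and put $S_l=S+U_{j_1}+\dots+U_{j_l}$, with $S_0=S$. The outputs $Y_{j_1},\dots,Y_{j_{l-1}}$ are functions of $S_{l-1}(X)$ and independent noise. The chain rule therefore gives
$$
\begin{aligned}
I(X;Y_A|S(X))&\ge\sum_{l=1}^t I(X;Y_{j_l}|S_{l-1}(X))\\
&\ge\sum_{l=1}^t\big(\bar\rho_D(S_l)-\bar\rho_D(S_{l-1})\big)\ \ge\ \bar\rho_D(U_A)-\bar\rho_D(S).
\end{aligned}\tag{7}
$$
For the second inequality, the $l$th difference is zero if $U_{j_l}\subseteq S_{l-1}$. Otherwise it is at most $\bar\rho_D(U_{j_l})\le c$, and (4) applies.

By (7), the minimum in (6) is attained at $S=U_A$. Hence
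$$r(A,D)=H(Y_A|X)+\sum_{k\in D}R_k+\sum_{k\notin D}g_k(A).\tag{8}$$
Applying (7) to $\mathcal J$ gives $H(X|S(X))\ge\bar\rho_D(V^*)-\bar\rho_D(S)$. So (8) also holds when $\star\in A\subseteq\mathcal J\cup\{\star\}$, with $g_k(A)$ read as $R_k$.

Take independent families $(\xi_{k,j})_{j\in\mathcal J}$ with entropy functions $g_k/\alpha$. Represent message $k$ by the $k$th family, and the input by all the families. Represent output $j$ by $(\xi_{k,j})_k$ together with an independent variable of entropy $H(Y_j|X)/\alpha$. The resulting entropy function is (8) divided by $\alpha$, which completes (G2). Finally, (5) and (8) give (G3). ∎

### B. Monotone Minimizers

Write $A\preceq A'$ if $Y_{A'}$ is less noisy than $Y_A$, that is, if $I(Z;Y_A)\le I(Z;Y_{A'})$ for every $p(z,x)$. Call $A$ *useless* if $A\preceq\emptyset$, and *useful* otherwise. For triples $a=(A,B,D)$ and $a'=(A',B',D')$, write $a\preceq a'$ if $A\preceq A'$, $B\preceq B'$ and $D\subseteq D'$.

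A family $\mathbf S=(S_a)$ of subspaces of $V^*$ is *admissible* if

1. $S_a\subseteq S_{a'}$ whenever $a\preceq a'$;
2. $S_a=V^*$ when $D=[K]$;
3. $S_a=0$ when $D\ne[K]$ and both $A$ and $B$ are useless.

For such a family, define
$$\Delta_{\mathbf S}(a)=H(Y_A|S_a(X))-H(Y_B|S_a(X)).$$

**Proposition 7 (Decomposition).** *The vector $v(A,B,D)=r(A,D)-r(B,D)$ is a convex combination of vectors $\Delta_{\mathbf S}$ with $\mathbf S$ admissible.*

*Proof.* For $t\in[0,1]$, let
$$\Phi_a^t(S)=t\,\Phi(A,D,S)+(1-t)\,\Phi(B,D,S).$$
This function is submodular, so its minimizers are closed under intersection. If $D\ne[K]$, let $S_a^t$ be the least minimizer. If $D=[K]$, then $\Phi^t_a$ is nonincreasing, and we choose the minimizer $S_a^t=V^*$. Conditions 2 and 3 hold by these choices.

For condition 1, we may assume $a\preceq a'$ and $D'\ne[K]$. If $S\subseteq S'$, then
$$H(Y_A|S(X))-H(Y_A|S'(X))=I(S'(X);Y_A|S(X)),$$
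and this does not decrease when $A$ is replaced by $A'$. The same holds for $B$ and $B'$. Each message in $D'\setminus D$ contributes $R_k-\rho_k(S)$ to $\Phi^t_{a'}-\Phi^t_a$. It follows that $\Phi^t_{a'}-\Phi^t_a$ is nonincreasing in $S$.

Now take $S=S^t_a$ and $S'=S^t_{a'}$. Then
$$\Phi^t_a(S\cap S')-\Phi^t_a(S)\le\Phi^t_a(S')-\Phi^t_a(S+S')\le\Phi^t_{a'}(S')-\Phi^t_{a'}(S+S')\le0.$$
So $S\cap S'$ minimizes $\Phi^t_a$, which forces $S\subseteq S'$. Thus $\mathbf S^t=(S^t_a)$ is admissible.

The function $t\mapsto\min_S\Phi_a^t(S)$ is a minimum of finitely many affine functions. Outside a finite set, $\mathbf S^t$ is locally constant and the derivative of this function is $\Delta_{\mathbf S^t}(a)$. Its values at $1$ and $0$ are $r(A,D)$ and $r(B,D)$. Hence $v=\int_0^1\Delta_{\mathbf S^t}\,dt$, which is a finite convex combination. ∎

### B′. Secret Transmission

We need the following fact. Let $A$ be useful and let $\eta>0$. Then there is a randomized block encoder $\mathsf E_A$, with rational probabilities, that sends one element of $V$ with two properties.

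- Every input is recovered from the outputs $Y_A$ with error probability at most $\eta$.
- If $A\not\preceq A'$, the law of the outputs $Y_{A'}$ is within total variation distance $\eta$ of a law that does not depend on the input.

To see this, first fix one such $A'$. By [3], the secrecy capacity is $\max_{p(z,x)}(I(Z;Y_A)-I(Z;Y_{A'}))$, which is positive. So $\Theta(n)$ independent uniform elements of $V$ can be sent in $n$ uses, with vanishing error and total leakage $o(n)$. One of these elements has leakage $o(1)$, and we regard the others as encoder randomness. Since $V$ is fixed, the error vanishes for every input, and Pinsker's inequality gives the second property for this $A'$.

To handle all such $A'$ at once, split the input into uniform additive shares, one for each $A'$, and send each share with the corresponding encoder. There is at least one share because $A\not\preceq\emptyset$. Finally, approximate the encoder's probabilities by rationals.

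### C. Realization by a Code

Let $\mathcal I$ be the set of increment vectors of weighted codes. It is convex: concatenate two codes with independent messages, and let $Q$ fall in either part with the desired probability.

**Proposition 8 (Realization).** *If $\mathbf S$ is admissible, then $\Delta_{\mathbf S}$ lies in the closure of $\mathcal I$.*

*Proof.* We build a code in which $Q$ is a fixed position carrying the uniform symbol $X$. The other positions are arranged so that $(P_A,F_B,M_D)$ reveals approximately $S_a(X)$, and nothing more, about $X$.

Call $a=(A,B,D)$ *active* if $D\ne[K]$ and $S_a\ne0$. For each active $a$, identify $S_a(X)$ with an element $\sigma_a\in V$ by a fixed injection. Take independent uniform keys $\kappa_{a,k}\in V$ for $k\in D$, and put
$$\omega_a=\sigma_a+\sum_{k\in D}\kappa_{a,k}.$$
At least one of $A$ and $B$ is useful. If both are, split $\omega_a$ into two uniform additive shares. Send one share by $\mathsf E_A$ in a block before $Q$, and the other by $\mathsf E_B$ in a block after $Q$. If only one is useful, send $\omega_a$ itself on that side. Different triples use separate blocks and independent randomness.

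All randomness other than the keys, including $X$, can be generated from one uniform element $\Omega$ of a finite abelian group. Write $\Omega=\Omega_1+\dots+\Omega_K$ with independent uniform summands. Let $M_k$ consist of $\Omega_k$ and the keys $\kappa_{a,k}$. The messages are then independent and uniform, and the encoder is deterministic.

Fix $a'=(A',B',D')$, and put $O=(P_{A'},F_{B'},M_{D'})$ and $\Sigma=S_{a'}(X)$. We claim that, as $\eta\to0$,
$$H(\Sigma|O)\to0,\qquad I(X;O|\Sigma)\to0.\tag{9}$$
If $D'=[K]$, both quantities are zero. Otherwise $(\Omega_k)_{k\in D'}$ is independent of $\Omega$, the keys and the noise, and can be discarded. The rest of $O$ consists of one part for each active $a$, and these parts are conditionally independent given $X$.

If $a\preceq a'$, then the part for $a$ depends on $X$ only through $\sigma_a$, which is a function of $\Sigma$. If $a\not\preceq a'$, there are three possibilities.

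- If $D\not\subseteq D'$, a missing key makes the part independent of $X$.
- If $A\not\preceq A'$, then $A$ is useful, and the block before $Q$ is hidden up to total variation distance $\eta$. The other share, if there is one, is independent of $X$ and the keys.
- If $B\not\preceq B'$, the symmetric argument applies.

So the law of $(X,O)$ is within total variation distance $O(\eta)$ of a law under which the observation depends on $X$ only through $\Sigma$. The conditional entropy of $X$ is uniformly continuous in total variation, with a modulus depending only on $|V|$ [19]. This gives the second limit in (9). The first is trivial if $S_{a'}=0$. Otherwise it follows by decoding the part for $a'$ and applying Fano's inequality.

For every $C\subseteq\mathcal J^+$, the present outputs $Y_C$ depend on $O$ only through $X$. Therefore
$$|H(Y_C|O)-H(Y_C|\Sigma)|\le H(\Sigma|O)+I(X;O|\Sigma).$$
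Taking $C=A'$ and $C=B'$ proves the proposition. ∎

### D. Exact Identities

Propositions 7 and 8 place $v$ in the closure of $\mathcal I$. It remains to make (1) exact. This matters because a conditional information inequality may require its hypotheses to hold exactly.

Choose $w$ in the relative interior of $\mathcal I$. It comes from a code of some length $n$ and a distribution $p$ of $Q$. Let $\bar w$ be the increment vector of the same code with $Q$ uniform.

The uniform distribution equals $\frac1np+(1-\frac1n)p'$ for some distribution $p'$. So $\bar w$ is a convex combination of points of $\mathcal I$ with positive weight on $w$, and it also lies in the relative interior. Moreover, $\bar w$ satisfies (1) with the normalized entropy function $\bar r$ of this code.

The open segment from a relative interior point of a convex set to a point of its closure lies in the set [20, Theorem 6.1]. Hence, for $0<\theta<1$, the vector $(1-\theta)v+\theta\bar w$ belongs to $\mathcal I$. It satisfies (1) with $r_\theta=(1-\theta)r+\theta\bar r$, which is a polymatroid that is additive on the messages.

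On the original variables, $r=\alpha h_1$ and $\bar r=h_2/n$, with $h_1$ and $h_2$ entropic. For a positive integer $\nu$, choose $\theta$ such that $(1-\theta)\alpha=\nu\theta/n$. Then $r_\theta=(\theta/n)(\nu h_1+h_2)$ on these variables, so (G2) holds. As $\nu\to\infty$ we have $\theta\to0$, so (G3) holds for any prescribed $\epsilon$. This proves Theorem 5. ∎

**Remark 9.** Grouping the channel uses into blocks of length $\ell$ does not help. In the proof, take $X$ uniform on $V^\ell$, apply each linear form letter by letter, and multiply $c$ and all $g_k$ by $\ell$. The same argument gives $\ell R\in\mathcal G(W^{\otimes\ell})$, where the auxiliary receivers may act jointly on $\ell$ letters. All the gaps below therefore persist for every $\ell$.

## V. Entropy Inequalities for the Capacity Bounds

A *curve of degree at most $d$* in $\mathbb F_q^n$ is an $n$-tuple of univariate polynomials of degree at most $d$. The next proposition consists of entropy versions of estimates from [14] and [15].

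**Proposition 10 (Kakeya-type inequalities).** *Let $M$ be any random variable.*

*(a) Let $\gamma$ be a random curve of degree at most $d$ in $\mathbb F_q^n$, where $d\ge1$. For every nonempty $T\subseteq\mathbb F_q$ and every $s_0\in\mathbb F_q$,*
$$H(\gamma(s_0)|M)\le\max_{s\in T}H(\gamma(s)|M)+n\log\Big(1+\frac{dq}{|T|}\Big).$$

*(b) For random vectors $a,b\in\mathbb F_q^n$,*
$$H(a-b|M)\le\tfrac{11}{6}\max\{H(a|M),\,H(b|M),\,H(a+b|M)\}.$$

The next inequality limits how well a transmitter can cancel interference at a fading receiver. It follows from the usual collision argument for universal hashing, and plays the role of the aligned image bound of [21].

**Proposition 11 (Fading receivers).** *Let $(M,u_1,\dots,u_n)$ be arbitrary, with $u_i\in\mathbb F_q^b$. Let $G_1,\dots,G_n$ be independent uniform vectors, independent of these variables, and put $Z_i=G_i\cdot u_i$. If each $\varphi_i$ is an $\mathbb F_q$-valued function of $u_i$, then*
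$$H(\varphi^n|M)\le H(Z^n|G^n,M)+n.$$

Both propositions are proved in the Appendix.

## VI. Examples

### A. The Optimal Factor $K$

Let $K,m\ge2$, and let $q\ge2mK$ be a prime power. Choose disjoint sets $T_1,\dots,T_K\subseteq\mathbb F_q$, each of size $\lfloor q/K\rfloor$. The input $X$ is a polynomial over $\mathbb F_q$ of degree at most $2m-3$. For each $s\in T_k$, a receiver observes $Y_s=X(s)$ and must decode $M_k$. A single message has capacity $\log q$, attained by sending constant polynomials.

**Theorem 12.** *For this channel, $\mathcal G(W)$ contains the vector with*
$$R_k=\frac{m}{m+K-1}\log q\quad\text{for all }k,$$
*whereas every achievable rate vector satisfies*
$$\sum_{k=1}^KR_k\le\log q+(K-1)\log(4mK).$$
*Consequently, over all broadcast channels with $K$ messages, the supremum of the ratio between the largest sum rate in $\mathcal G$ and the sum capacity is $K$.*

*Proof.* Put $\delta=(\log q)/(m+K-1)$ and
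$$g_k(A)=\begin{cases}\delta m&\text{if }A\cap T_k\ne\emptyset,\\ \delta\min\{m,|A|\}&\text{otherwise.}\end{cases}$$
Let $f$ be a uniform polynomial of degree less than $m$. Assign $f$ itself to each $s\in T_k$, and $f(s)$ to every other receiver $s$. The entropy function of these variables is $(\log q/\delta)\,g_k$.

The flats of $g_k$ other than $\mathcal J$ are the sets of size at most $m-1$ that avoid $T_k$. Any $2m-2$ distinct evaluation forms are linearly independent, so (C1) and (C2) hold. Also $\sum_kg_k(\{s\})=(m+K-1)\delta=\log q$. Theorem 5 gives the first claim.

For the capacity bound, a codeword is a curve of degree at most $2m-3$ in $\mathbb F_q^n$. Choose $s_k\in T_k$ to maximize $H(Y_s^n|M_{[k]})$. Since $1+(2m-3)q/|T_k|\le4mK$, Proposition 10(a) gives
$$H(Y^n_{s_{k+1}}|M_{[k]})-H(Y^n_{s_k}|M_{[k]})\le n\log(4mK)\qquad(k<K).$$
By Fano's inequality,
$$
\begin{aligned}
n\sum_kR_k&\lesssim\sum_k\big(H(Y^n_{s_k}|M_{[k-1]})-H(Y^n_{s_k}|M_{[k]})\big)\\
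&\le n\log q+n(K-1)\log(4mK).
\end{aligned}
$$
Letting $q\to\infty$ and then $m\to\infty$ makes the ratio tend to $K$. By Proposition 2, it never exceeds $K$. ∎

The upper bound $K$ used only (3) and the Markov relations. It therefore applies to the bound generated in [1] as well. In the worst case, adding all true EIIs and all auxiliary receivers does not improve that bound's ratio.

### B. An Unbounded Gap with Private Messages

Let $h\ge2$ and $q=2^h$. The receivers are the nodes of a rooted tree with levels $1,\dots,h$. A node $j$ at level $|j|<h$ has one child $js$ for each nonzero $s\in\mathbb F_q$. There are at most $q^{h-1}\le2^{h^2}$ nodes, and each has its own message.

An input is a family $x=(x_j)$ with $x_j\in\mathbb F_q^{|j|}$, subject to one condition at each non-leaf node $j$. There must be a curve $\gamma_j$ of degree at most $2$ in $\mathbb F_q^{|j|}$ such that
$$x_j=\gamma_j(0),\qquad x_{js}=(\gamma_j(s),\,*)\quad\text{for all }s\ne0,$$
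where the last coordinate $*$ is arbitrary. These inputs form a vector space $V$. Node $j$ is a fading receiver with view $x_j$.

**Theorem 13.** *This private-message channel has symmetric capacity at most $4-3/h$, while $\mathcal G(W)$ contains a vector whose coordinates all equal $(1-2^{-h})h/2\ge(h-1)/2$.*

*Proof.* *The polymatroids.* The gain is $c=(1-2^{-h})h$. Put $R=c/2$. Fix a node $i$, and let $\mathcal T_i$ be the subtree rooted at $i$. For $j\in\mathcal T_i$, put $w_j=2^{|i|-|j|}R$ and define, from the leaves upward,
$$f_j(A)=\begin{cases}w_j&\text{if }j\in A,\\ \min\{w_j,\ \sum_sf_{js}(A)\}&\text{otherwise,}\end{cases}$$
where an empty sum is zero. Let $g_i=f_i$. Then $g_i(\{i\})=g_i(\mathcal J)=R$. For every node $j$,
$$\sum_ig_i(\{j\})\le R\big(1+\tfrac12+\tfrac14+\cdots\big)=c,$$
so (5) holds.

To check the entropic condition, assign to $i$ a space of dimension $2^h$ over a large finite field. Recursively and independently, assign to each child a uniformly random subspace of its parent's space, of half the dimension. Assign zero to the nodes outside $\mathcal T_i$.

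Fix $A$. Given the space at a node, the spans contributed by the members of $A$ in its different child subtrees are independent, and are uniform given their dimensions. With probability tending to one as the field grows, their sum has the largest possible dimension. By induction, some assignment therefore has rank function $2^hg_i/R$. A rank function times the logarithm of the field size is entropic. Using the same field for every $i$ gives a common $\alpha$.

*Compatibility.* By the definition of $g_i$, every flat $N\ne\mathcal J$ has three properties:

- it contains all nodes outside $\mathcal T_i$, and does not contain $i$;
- if it contains $j\in\mathcal T_i$, then it contains $\mathcal T_j$;
- it contains at most one child of each $j\in\mathcal T_i\setminus N$.

Let $N,N'$ be two such flats, and let $x\in V$ vanish on $N\cap N'$. We construct $x'\in V$ that vanishes on $N$ and agrees with $x$ on $N'$. Set $x'=0$ at $i$ and outside $\mathcal T_i$.

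Suppose that $x'_j$ has been chosen at a non-leaf node $j\notin N\cup N'$. At most two children of $j$ lie in $N\cup N'$. On the subtree of such a child, set $x'=0$ if the child lies in $N$, and $x'=x$ otherwise. Choose a curve of degree at most $2$ through $x'_j$ and the values prescribed at these children. Use it to define $x'$ at the other children, with last coordinate zero, and continue downward.

Every $\lambda\in U_N\cap U_{N'}$ now satisfies $\lambda(x)=\lambda(x')+\lambda(x-x')=0$. Hence $\lambda\in U_{N\cap N'}$, which proves (C2).

For (C1), let $j\notin N$. Set $x_j=(0,\dots,0,1)$, and set $x=0$ outside $\mathcal T_j$. Interpolate downward in the same way, putting zero on the subtree of each child in $N$. The resulting input vanishes on $N$ but not at $j$. Theorem 5 now gives $(R,\dots,R)\in\mathcal G(W)$.

*The capacity bound.* Let $D_k$ be the set of nodes at levels greater than $k$, and put
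$$e(j,k)=H(Z_j^n|G_j^n,M_{D_k}).$$
For a node $j$ at level $k$, Fano's inequality gives
$$nR_j\lesssim I(M_j;Z_j^n|G_j^n,M_{D_k})\le e(j,k)-e(j,k-1).\tag{10}$$

Suppose $k<h$, and let $\gamma_{j,t}$ be the curve at node $j$ in channel use $t$. The curve $\psi(s)=(G_{j,t}\cdot\gamma_{j,t}(s))_{t\in[n]}$ has degree at most $2$, and $\psi(0)=Z_j^n$. Since $1+2q/(q-1)<4$, Proposition 10(a) gives an $s\ne0$ with
$$e(j,k)\le H(\psi(s)|G_j^n,M_{D_k})+2n.$$
For each fixed value of $G_j^n$, the $t$th coordinate of $\psi(s)$ is a function of the view of $js$ at time $t$. Proposition 11 therefore yields
$$e(j,k)\le e(js,k)+3n.\tag{11}$$

Starting from the root, follow children that satisfy (11). This gives a path $j_1,\dots,j_h$. Summing (10) along the path and using (11),
$$n\sum_{k=1}^hR_{j_k}\lesssim e(j_h,h)+3n(h-1)\le n(4h-3).$$
An achievable symmetric rate is therefore at most $4-3/h$. ∎

### C. Four Receivers

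Let $q$ be an odd prime power, and put $L=\log q$. We define two channels with receivers $0,1,2,3$.

The channel $W_1$ has input $(a,b)\in\mathbb F_q^2$. Receiver $0$ observes $a-b$ and decodes $M_0$. Receivers $1,2,3$ observe $a$, $b$ and $a+b$, respectively, and all decode $M_1$. For $q=3$, this channel has nine inputs and ternary outputs.

The channel $W_2$ has input $(a,b,w_1,w_2,w_3)\in\mathbb F_q^5$ and private messages $M_0,\dots,M_3$. Receiver $0$ observes $a-b$. Receivers $1,2,3$ are fading receivers with views $(a,w_1)$, $(b,w_2)$ and $(a+b,w_3)$.

**Theorem 14.** *We have $\mathcal G(W_1)\ne\mathcal C(W_1)$ for every odd prime power $q$. If in addition $q>2^{23}$, then $\mathcal G(W_2)\ne\mathcal C(W_2)$.*

*Proof.* The gain is $c=L$ for $W_1$ and $c=(1-1/q)L$ for $W_2$. Let $g_0$ equal $c/2$ on $\{1\}$, $\{2\}$ and $\{3\}$, and $c$ on all other nonempty sets. It is $c/2$ times the entropy function of $((\xi,\xi'),\ \xi,\ \xi',\ \xi\oplus\xi')$, where $\xi$ and $\xi'$ are independent fair bits. Its proper flats are $\emptyset,\{1\},\{2\},\{3\}$. The four nonzero spaces $U_j$ pairwise intersect in zero, so $g_0$ is compatible with both channels.

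For $W_1$, let $g_1(A)=c/2$ if $A$ meets $\{1,2,3\}$, and $g_1(A)=0$ otherwise. Its only proper flat is $\{0\}$, so it is compatible. Theorem 5 gives $(L,L/2)\in\mathcal G(W_1)$. On the other hand, Fano's inequality and Proposition 10(b) give
$$nR_0\lesssim H(Y_0^n|M_1)\le\tfrac{11}6\max_{j\ge1}H(Y_j^n|M_1)\lesssim\tfrac{11}6\,n(L-R_1).$$
Thus $6R_0+11R_1\le11L$ on $\mathcal C(W_1)$, which excludes $(L,L/2)$.

For $W_2$ and $j\ge1$, let $g_j(A)=c/2$ if $j\in A$, and $g_j(A)=0$ otherwise. Its only proper flat is the complement of $\{j\}$. It is compatible because $w_j$ appears in no other view. Theorem 5 gives $(c,c/2,c/2,c/2)\in\mathcal G(W_2)$. Propositions 10(b) and 11, conditioned on $M_{[3]}$, give
$$nR_0\lesssim\tfrac{11}6\max_{j\ge1}\big(H(Z_j^n|G_j^n,M_{[3]})+n\big)\lesssim\tfrac{11}6\,n\Big(L+1-\min_{j\ge1}R_j\Big).$$
This excludes the preceding vector when $23c>22(L+1)$, which holds for $q>2^{23}$. ∎

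## Appendix

### A. Proof of Proposition 10

*From entropies to sets.* Let $Z_0,\dots,Z_\tau$ be functions of a random variable $\Gamma$, and fix $\eta>0$. Take $\nu$ independent copies of $(M,\Gamma)$. By the law of large numbers, for large $\nu$ there is a value $m^\nu$ such that the following event has conditional probability at least $1/2$:
$$\big|-\log p(Z_l^\nu|m^\nu)-\nu H(Z_l|M)\big|\le\nu\eta\quad\text{for all }l.$$
Let $\mathcal S$ be the set of values of $\Gamma^\nu$ in this event. For every $l$, the number of values that $Z_l^\nu$ takes on $\mathcal S$ lies between
$$\tfrac12\,2^{\nu(H(Z_l|M)-\eta)}\quad\text{and}\quad2^{\nu(H(Z_l|M)+\eta)}.\tag{12}$$

*Part (b).* Katz and Tao [15, Theorem 1.1] prove the following for a finite set of pairs $(a,b)$ in an abelian group. If each of $a$, $b$ and $a+b$ takes at most $N$ values, then $a-b$ takes at most $N^{11/6}$ values. Apply this to $\mathcal S$, use (12), and let $\nu\to\infty$ and then $\eta\to0$.

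*Part (a).* Put $\tau=|T|$ and $\beta=1+dq/\tau$. For a nonempty set $\mathcal S$ of curves of degree at most $d$ in $\mathbb F_q^n$, write $\mathcal S(s)=\{\gamma(s):\gamma\in\mathcal S\}$. We prove that
$$|\mathcal S(s_0)|\le\tau(n\ln q+1)\,\beta^n\max_{s\in T}|\mathcal S(s)|.\tag{13}$$
Applying (13) in dimension $n\nu$ and using (12) then gives part (a).

Translate $\mathcal S$ by $t=\lceil nq^n\ln q/|\mathcal S(s_0)|\rceil$ independent uniform constant vectors. A fixed point is missed by all the translates of $\mathcal S(s_0)$ with probability less than $q^{-n}$. So some union $\mathcal S'$ of $t$ translates has $\mathcal S'(s_0)=\mathbb F_q^n$. The set $B=\bigcup_{s\in T}\mathcal S'(s)$ has at most $\tau t\max_{s\in T}|\mathcal S(s)|$ elements. Hence (13) follows once we show that $|B|\ge(q/\beta)^n$.

We follow the method of [14], and use four facts about a polynomial $P$ in $n$ variables.

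1. Vanishing with multiplicity at least $\mu$ at a point imposes $\binom{\mu+n-1}{n}$ homogeneous linear conditions on $P$.
2. A Hasse derivative of order $w$ lowers multiplicities by at most $w$ [14, Lemma 5].
3. The multiplicity of $P\circ\gamma$ at $s$ is at least that of $P$ at $\gamma(s)$ [14, Proposition 6].
4. If $P\ne0$, its multiplicities over $\mathbb F_q^n$ sum to at most $q^{n-1}\deg P$ [14, Lemma 8].

Let $\ell$ be a positive multiple of $\tau$, and put $\mu=\beta\ell$. Suppose that
$$|B|\binom{\mu+n-1}{n}<\binom{\ell q+n-1}{n}.$$
Then some nonzero $P$ of degree less than $\ell q$ vanishes on $B$ with multiplicity at least $\mu$.

Let $P'$ be a Hasse derivative of $P$ of order less than $\ell$, and let $\gamma\in\mathcal S'$. The polynomial $P'\circ\gamma$ has degree less than $d\ell q$. It has at least $\tau(\mu-\ell)=d\ell q$ zeros in $T$, counted with multiplicity, so it vanishes identically. In particular, $P'(\gamma(s_0))=0$.

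Thus $P$ vanishes with multiplicity at least $\ell$ at every point of $\mathbb F_q^n$, contradicting fact 4. We conclude that
$$|B|\ge\binom{\ell q+n-1}{n}\Big/\binom{\beta\ell+n-1}{n}.$$
Letting $\ell\to\infty$ gives $|B|\ge(q/\beta)^n$. ∎

### B. Proof of Proposition 11

First let $n=1$ and let $M$ be constant. Let $u'$ be an independent copy of $u$. By Jensen's inequality and $p(u)\le p(\varphi)$,
$$
\begin{aligned}
H(Z|G)&=-\mathbb E\log\Pr(G\cdot u'=G\cdot u\mid G,u)\\
&\ge-\mathbb E\log\Pr(G\cdot u'=G\cdot u\mid u)\\
&\ge-\mathbb E\log\big(p(\varphi)+1/q\big)\\
&=H(\varphi)-\mathbb E\log\Big(1+\frac1{q\,p(\varphi)}\Big)\ \ge\ H(\varphi)-1.
\end{aligned}
$$
The last step uses Jensen's inequality and $\mathbb E[1/p(\varphi)]\le q$.

In general, put $H_i=H(\varphi^i,Z_{i+1}^n|G_{i+1}^n,M)$ and $O_i=(M,\varphi^{i-1},Z_{i+1}^n,G_{i+1}^n)$. Since $G_i$ is independent of $(u_i,O_i)$, the case $n=1$ gives
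$$H_i-H_{i-1}=H(\varphi_i|O_i)-H(Z_i|G_i,O_i)\le1.$$
Summing over $i\in[n]$ proves the claim. ∎
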